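\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.0in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\HH}{\mathcal H}
\newcommand{\LL}{\mathcal L}
\newcommand{\NN}{\mathcal N}
\newcommand{\BB}{\mathcal B}
\newcommand{\ee}{\mathrm e}
\newcommand{\rms}[1]{|||#1|||}
\begin{document}

\title[Accumulation of mean-square error decrease]{Accumulation of Mean-Square Error Decrease for Nudging with Small Sensors in Homogeneous Random Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 35Q30; Secondary 60H15, 37H15, 65M70}
\keywords{Nudging, CDA, sparse observations, predictability horizon}

\begin{abstract}
One semi-implicit step of nudging is known to decrease the error, however sparse the data. Whether the decrease accumulates, or holds in continuous time, was left open. We consider the periodic 2D Navier--Stokes equations at any viscosity, with homogeneous white-in-time forcing of a few modes, homogeneous initial statistics, an exact model, and exact data from sensors of sufficiently small radius $r$. For every quasi-uniform network of spacing $H$ (one sensor is allowed), every parameter $\chi>0$ and every schedule of observation windows, we prove that nudging strictly decreases the root-mean-square linearized error at the end of every later window. The decrease accumulates exponentially. On any bounded range of rates, the rate is asymptotic, as $r\to0$, to
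\[
\Big(\frac{H^2}{\pi r^2\chi}+\frac{H^2\log(H/r)}{4\pi\nu}\Big)^{-1}.
\]
For the nonlinear equations and periodic schedules, this gives the mean-square predictability horizon and an asymptotically sharp threshold at which it becomes infinite. For weak nudging, accumulation is also proved for Fourier--Galerkin discretizations in 3D.
\end{abstract}
\maketitle

\section{Introduction}

Nudging, or continuous data assimilation (CDA), uses observations $I_Hu$ of a solution of the Navier--Stokes equations (NSE)
\begin{equation}\label{nse}
u_t+u\cdot\nabla u-\nu\Delta u+\nabla p=f,\qquad \nabla\cdot u=0,
\end{equation}
to correct a forecast that starts from the wrong initial state. The corrected forecast solves
\begin{equation}\label{cda}
v_t+v\cdot\nabla v-\nu\Delta v+\nabla q-\chi I_H(u-v)=f,\qquad\nabla\cdot v=0 .
\end{equation}
Azouani, Olson and Titi \cite{AOT} proved in 2D that $v$ converges to $u$ if the spacing $H$ is small and $\chi$ is large. Extensions to random forces \cite{BFLZ} and to local or moving networks \cite{BBJ1,BBJ2} keep conditions of this kind. At high Reynolds numbers such conditions are severe \cite{CFLS}.

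Jiang, Layton, Raghunathan and Yang \cite{JLRY} asked what nudging does when these conditions fail. They proved that one semi-implicit step with nudging has a smaller error than the same step without it, unless the two steps coincide. Related one-step results hold for modular schemes \cite{CFL,Y}. They left the continuum case open. The revised version of \cite{JLRY} also singles out the accumulation of the decrease, for instance for periodic discretizations of the 3D NSE, as apparently beyond current technique. Their question thus becomes:

\begin{center}
\emph{Does the gain from sparse, infrequent data survive and accumulate, and how large is it?}
\end{center}

The difficulty is that nudging turns the error as well as shortening it, and a shorter error may grow faster. For example, the matrix $\left(\begin{smallmatrix}1&-2\\2&-2-\chi\end{smallmatrix}\right)$ is stable for $\chi=0$ and unstable for $\chi>2$.

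We answer the question in mean square, for statistically homogeneous, randomly forced 2D flow observed by small sensors. Each observation window multiplies the linearized error at all later window ends by a factor less than one. To leading order the factor is explicit, and it does not depend on the force or on where the sensors are. One formula covers the range from a single sensor to networks that give an infinite predictability horizon.

The proof does not track how the nonlinearity moves error among Fourier modes. By homogeneity, the first-order effect of a network equals that of its average over translations. That average is almost a multiple of the identity, which commutes with the error dynamics. A spectral gap then controls the higher-order effects uniformly in time.

Several tools come from earlier work. The logarithm in the rate is the classical drag of small obstacles \cite{RT,CM,Al}, and Lemma \ref{compare} is modeled on nonsmooth-data error estimates \cite{Th}. Viewing a moment exponent as a principal eigenvalue is standard in finite dimensions \cite{Ar}. We use the weighted spaces and approximate integration by parts of \cite{HM06,HM08}, the nondegeneracy theorem of \cite{MP}, and the saturation method of \cite{AS,GHM}. The almost sure exponent of the linearized NSE without data is studied in \cite{HPRY,PR}; those results are not used here.

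Section \ref{s2} states the two main theorems, and Sections \ref{s3} and \ref{s4} prove them. Section \ref{s5} treats 3D discretizations. Section \ref{s6} gives conclusions.

\section{Formulating the Result}\label{s2}

Let $\Omega=(\mathbb R/2\pi\mathbb Z)^2$. Let $\HH$ be the space of mean-zero, divergence-free $L^2$ fields, with norm $\|\cdot\|$, inner product $(\cdot,\cdot)$ and orthogonal projection $P$. Equations \eqref{nse} and \eqref{cda} are projected onto $\HH$. Write
\[
A=-\Delta,\qquad \|y\|_s=\|A^{s/2}y\|,\qquad V=D(A^{1/2}),\qquad B(y,z)=P(y\cdot\nabla z),\qquad L_uy=B(u,y)+B(y,u).
\]
The $L^\infty$ norm is $\|\cdot\|_\infty$. Errors are measured in the root-mean-square norm
\[
\rms{\phi}^2:=\E\|\phi\|^2 .
\]

\noindent\textbf{The flow.} The force is
\[
f=\sum_{k\in\mathcal Z}q_k\,k^\perp\big(\cos(k\cdot x)\,\dot W_k+\sin(k\cdot x)\,\dot W_k'\big),\qquad q_k>0,
\]
with independent Brownian motions, collected in a vector $W$. The finite set $\mathcal Z\subset\mathbb Z^2\setminus\{0\}$ generates $\mathbb Z^2$ and contains two vectors of different lengths. An example is $\{(1,0),(1,1)\}$. The truth and the forecast use the same realization of $f$.

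We take $u(0)=u_0$ and $v(0)=u_0-\delta e_0$. The pair $(u_0,e_0)\in V\times\HH$ is independent of $W$ and has a translation-invariant law. We assume $\|e_0\|=1$ and $\E\exp(\eta\|u_0\|_1^2)<\infty$ for some $\eta>0$. For instance, $u_0$ can have the stationary law, and $e_0$ can be an independent, uniformly random translate of any fixed unit field.

\medskip
\noindent\textbf{The observations.} Fix $c_0\ge1$. A \emph{network} consists of $N\ge1$ points $x_i$ and has spacing $H=2\pi/\sqrt N$. It is quasi-uniform: $|x_i-x_l|\ge H/c_0$ for $i\ne l$, and $\Omega$ splits into cells $Q_i\ni x_i$ of area $H^2$ and diameter at most $c_0H$. With $c_0=2$, a single point and all square grids qualify. Each sensor reports the mean velocity over the disc $D_i$ with center $x_i$ and radius $r\le H/(4c_0)$:
\[
I_H\phi=\sum_{i=1}^N\Big(\frac1{\pi r^2}\int_{D_i}\phi\Big)\mathbf 1_{D_i}.
\]
This is an $L^2$ projection, so $(I_H\phi,\phi)\ge0$, as in \cite{JLRY}. The \emph{gain} of the network with parameter $\chi>0$ is
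\begin{equation}\label{gain}
\gamma:=\Big(\frac{H^2}{\pi r^2\chi}+\frac{H^2\log(H/r)}{4\pi\nu}\Big)^{-1}.
\end{equation}

Fix any $\tau>0$ and let $t_n=n\tau$. A \emph{schedule} is a deterministic choice, for each window $[t_j,t_{j+1})$, of either no data or a network, a radius $r_j$ and a parameter $\chi_j>0$. The gain in that window is $\gamma_j$, with $\gamma_j=0$ if there are no data. Gaps between observations can be arbitrarily long.

\medskip
\noindent\textbf{The errors.} Let $K_j=\chi_jPI_H$ be the nudging operator of window $j$, with $K_j=0$ if there are no data. As $\delta\to0$, the scaled error $(u-v)/\delta$ tends to $e$ without nudging and to $\varepsilon$ with nudging (see \eqref{lin}). These linearized errors solve
\[
e_t+\nu Ae+L_ue=0,\qquad \varepsilon_t+\nu A\varepsilon+L_u\varepsilon+K_j\varepsilon=0\ \text{ on }[t_j,t_{j+1}),\qquad e(0)=\varepsilon(0)=e_0 .
\]

\begin{theorem}\label{main}
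In the above setting, let $0<\theta<1$ and $\gamma_*>0$. There is $r_0>0$ such that, for every schedule with all radii $r_j\le r_0$ and for every $n$,
\begin{equation}\label{upper}
\rms{\varepsilon(t_n)}\le\exp\Big(-(1-\theta)\,\tau\sum_{j<n}\min\{\gamma_j,\gamma_*\}\Big)\,\rms{e(t_n)} .
\end{equation}
If all $\gamma_j\le\gamma_*$, then also
\begin{equation}\label{lower}
\rms{\varepsilon(t_n)}\ge\exp\Big(-(1+\theta)\,\tau\sum_{j<n}\gamma_j\Big)\,\rms{e(t_n)} .
\end{equation}
Moreover, there is $\Lambda\in\mathbb R$, depending only on $\nu$ and the law of $f$, such that $C^{-1}\ee^{\Lambda t_n}\le\rms{e(t_n)}\le C\ee^{\Lambda t_n}$.
\end{theorem}

The radius $r_0$ is not explicit. It depends on $\nu$, $\tau$, $c_0$, $\theta$, $\gamma_*$ and the laws of $f$ and $(u_0,e_0)$. It does not depend on the spacings, the parameters, the schedule or $n$. In particular, one small sensor used in one window, with any $\chi>0$, gives a strict relative decrease that is never lost.

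For the nonlinear equations, define the predictability horizon for an amplification factor $R$ by
\[
T_P(\delta,R):=\inf\{t_n:\ \rms{u(t_n)-v(t_n)}>R\delta\}.
\]

\begin{theorem}\label{horizon}
In the setting of Theorem \ref{main}, take a periodic schedule with $r_j\le r_0$ and $\gamma_j\le\gamma_*$. Let $\bar\gamma\ge0$ be the mean of $\gamma_j$ over a period.
\begin{enumerate}
\item[(i)] If $(1+\theta)\bar\gamma<\Lambda$, there is $C$ such that, for all $R\ge2$ and $0<\delta\le R^{-C}$,
\[
\frac{\log R}{\Lambda-(1-\theta)\bar\gamma}-C\le T_P(\delta,R)\le\frac{\log R}{\Lambda-(1+\theta)\bar\gamma}+C .
\]
\item[(ii)] If $(1-\theta)\bar\gamma>\Lambda$, there is $C$ such that $T_P(\delta,R)=\infty$ for all $R\ge C$ and all $\delta>0$. Also, $\|u(t_n)-v(t_n)\|\to0$ with probability at least $1-C\delta^2$.
\end{enumerate}
Here $C$ may depend on the schedule.
\end{theorem}

We do not determine the sign of $\Lambda$. If $\Lambda>0$, case (i) includes the forecast without data, and nudging multiplies its horizon by approximately $\Lambda/(\Lambda-\bar\gamma)$.

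Homogeneity alone does not give \eqref{upper}. If $f=0$ and $u=0$, a sensor at the origin never sees the error $(\sin x_2,0)$. When $e_0$ is a normalized random translate of this field, $\rms{\varepsilon(t)}\ge\rms{e(t)}/\sqrt2$ for all $t$ and all $\chi$. The random force is needed to keep bringing the error into view.

\section{Proof of Theorem 2.1}\label{s3}

We first compare nudged and free errors on one window, uniformly in $\chi$. We then prove a spectral gap for second moments of the free error, and use it to combine the windows. Constants $C$ in this section are independent of the networks, radii and parameters.

\subsection{Estimates on one window}

In Sections 3.1--3.3, $u_0\in V$ is deterministic. The estimates hold for any $\tau>0$, locally uniformly in $\tau$. Let $\mathcal U=C([0,\tau];V)\cap L^2(0,\tau;D(A))$. The solution $u\in\mathcal U$ is a smooth function of $u_0$ and of the continuous path $W$; see \cite{KS}. By \cite[Lemma 4.10]{HM06}, for all small $\eta>0$ and all $s\ge0$,
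\begin{equation}\label{expmom}
\E\exp\Big(\eta\sup_{t\ge s}\Big[\|u(t)\|_1^2+\nu\int_s^t\|u\|_2^2-C(t-s)\Big]\Big)\le C\exp\big(\eta \ee^{-\nu s}\|u_0\|_1^2\big).
\end{equation}
Put $U=1+\|u\|_{\mathcal U}+\sup_{[0,\tau]}|W|$. The letter $X$ denotes any random variable of the form $C\exp(CU^{4/3})$. Fix $\eta$ sufficiently small and let $\Theta(u)=\exp(\eta\|u\|_1^2)$. Since $4/3<2$, every moment of $X$ is bounded by a multiple of an arbitrarily small power of $\Theta(u_0)$. H\"older's inequality and \eqref{expmom} with $s=\tau$ then give
\begin{equation}\label{mom}
\E\big[X^2\Theta(u(\tau))^2\big]\le C\,\Theta(u_0)^2 .
\end{equation}

For $L=L_{u(s)}$ and for its adjoint, the embeddings $H^{1/2}\subset L^4$ and $H^{3/2}\subset L^\infty$ give
\begin{equation}\label{Lbounds}
\begin{gathered}
|(Ly,y)|\le\tfrac\nu2\|y\|_1^2+b_0\|y\|^2,\qquad \|Ly\|\le b_1\|y\|_1,\qquad \|Ly\|_{-1/2}\le CU\|y\|_1,\\
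\int_0^\tau b_0\le CU^{4/3},\qquad\int_0^\tau b_1^4\le CU^4,
\end{gathered}
\end{equation}
with $b_0=C\|u\|_2^{4/3}$ and $b_1=C\|u\|_{3/2}$. Duhamel's formula and $\|B(u,u)\|_{-1/2}\le CU^2$ also give $\|u(\tau)\|_{5/4}\le X$.

Below, $K$ and $K'$ are bounded, symmetric, nonnegative operators on $\HH$. Put $A_K=\nu A+K$, and let $\Phi_K(t,s)$ be the solution operator of $y'+A_Ky+Ly=0$. We omit the subscript when $K=0$, and we omit the arguments when they are $(\tau,0)$.

\begin{lemma}\label{energy}
Let $y(s)=\Phi_K(s,0)y_0$ with $\|y_0\|=1$. Uniformly in $K$,
\[
\sup_{s\le\tau}\big(\|y\|^2+s\|A_K^{1/2}y\|^2\big)+\int_0^\tau\Big(\|A_K^{1/2}y\|^2+\|A_K^{-1/2}y'\|^2+s\|A_Ky\|^2+s\|y'\|^2\Big)ds\le X .
\]
If $A_K\ge aI$, then $\|y(\tau)\|\le X\ee^{-a\tau/2}$. If $K=0$, then $\|y(s)\|_\infty\le Xs^{-1/2}$ and $\|y\|_{\mathcal U}\le X\|y_0\|_1$. The same bounds hold on subintervals and, with time reversed, for the adjoint equation.
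\end{lemma}

\begin{proof}
Let $g=\|A_K^{1/2}y\|^2\ge\nu\|y\|_1^2$. Testing with $y$ and with $A_Ky$ gives
\[
(\|y\|^2)'+g\le2b_0\|y\|^2,\qquad g'+\|A_Ky\|^2\le\nu^{-1}b_1^2\,g .
\]
The first inequality gives $\sup\|y\|^2+\int g\le X$ and the decay estimate. On an interval of length at most $U^{-4}$ we have $\int b_1^2\le C$. Hence $g(s)\le Cg(s')$ for $0\le s-s'\le U^{-4}$, and averaging over $s'$ gives $sg(s)\le X$. Multiplying the second inequality by $s$ and integrating bounds $\int s\|A_Ky\|^2$. The equation then bounds $y'$.

If $K=0$, the choice $s'=0$ gives $\sup g\le X\|y_0\|_1^2$, and the bound in $\mathcal U$ follows. Finally, $\|\ee^{-\nu sA}z\|_\infty\le Cs^{-3/4}\|z\|_{-1/2}$, so
\[
\|y(s)\|_\infty\le Cs^{-1/2}+X\int_0^s(s-s')^{-3/4}(s')^{-1/2}ds'\le Xs^{-1/2}.\qedhere
\]
\end{proof}

For an operator $F$ on $\HH$ that depends on the path $u$, let $[F]=\|F\|+\sup\|\partial_\zeta F\|$, where $\partial_\zeta$ is the derivative in a direction $\zeta$ with $\|\zeta\|_{\mathcal U}\le1$. For a bounded operator $T$, put
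\[
\Psi_T=\int_0^\tau\Phi(\tau,s)\,T\,\Phi(s,0)\,ds .
\]
The operator $\left(\begin{smallmatrix}L_u&0\\L_\zeta&L_u\end{smallmatrix}\right)$ on $\HH\oplus\HH$ and its adjoint also satisfy \eqref{Lbounds}, with larger $b_0,b_1$. For this system, with $K$ and $T$ acting diagonally, the lower left entries of $\Phi_K$ and $\Psi_T$ are $\partial_\zeta\Phi_K$ and $\partial_\zeta\Psi_T$. The proofs in this subsection use no property of $L$ except \eqref{Lbounds}. Each bound for an operator norm therefore gives the same bound for $[\,\cdot\,]$.

\begin{lemma}\label{compare}
\begin{enumerate}
\item[(a)] If $\|A_K^{-1}-A_{K'}^{-1}\|\le d\le\tau/4$, then $[\Phi_K-\Phi_{K'}]\le Xd^{1/2}$.
\item[(b)] Suppose $K=T(\nu A)^{-1}A_K$, where $T$ is bounded and $|(Ty,z)|\le\kappa\|y\|_\infty\|z\|_\infty$. If $0<\kappa\le\min\{1/2,(\tau/4)^{1/4}\}$, then
\[
[\Psi_T]\le X\kappa,\qquad[\Phi_K-\Phi+\Psi_T]\le X\kappa^{4/3}.
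\]
\end{enumerate}
\end{lemma}

\begin{proof}
It suffices to bound operator norms. Take unit vectors $y_0,y_1$ and times $0<4\sigma\le t\le\tau$. Put
\[
y(s)=\Phi_K(s,0)y_0,\qquad\psi(s)=\Phi_{K'}(t,s)^*y_1,\qquad g=(y,\psi).
\]
Then $g'=-((K-K')y,\psi)$. Suppose that
\begin{equation}\label{swap}
\|A_{K'}^{-1/2}z\|\le C\|A_K^{-1/2}z\|+C\sigma^{1/2}\|z\|\qquad(z\in\HH),
\end{equation}
and that the same holds with $K$ and $K'$ exchanged. By Lemma \ref{energy}, $\|A_{K'}^{-1/2}(y(\sigma)-y_0)\|\le X\sigma^{1/2}$, and so
\[
|g(\sigma)-g(0)|\le|(y(\sigma)-y_0,\psi(0))|+|(y(\sigma),\psi(\sigma)-\psi(0))|\le X(\sigma/t)^{1/2}.
\]
The interval $[t-\sigma,t]$ is treated symmetrically. Thus
\begin{equation}\label{dual}
\Big|\big((\Phi_K(t,0)-\Phi_{K'}(t,0))y_0,y_1\big)+\int_\sigma^{t-\sigma}((K-K')y,\psi)\,ds\Big|\le X(\sigma/t)^{1/2}.
\end{equation}

(a) Condition \eqref{swap} holds with $\sigma=d$. Take $t=\tau$. The integrand equals $((A_{K'}^{-1}-A_K^{-1})A_Ky,A_{K'}\psi)$. By Lemma \ref{energy}, the integral is at most $Xd\sigma^{-1/2}$ in absolute value.

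(b) Take $K'=0$ and $\sigma=\kappa^4$. We have
\begin{equation}\label{resolvent}
(\nu A)^{-1}-A_K^{-1}=(\nu A)^{-1}T(\nu A)^{-1}
\end{equation}
and $\|A^{-1}z\|_\infty\le C\|z\|_{-1}^{3/4}\|z\|^{1/4}$. Therefore
\[
\nu^{-1}\|z\|_{-1}^2\le\|A_K^{-1/2}z\|^2+C\kappa\|z\|_{-1}^{3/2}\|z\|^{1/2}.
\]
Young's inequality gives \eqref{swap}. The exchanged inequality holds because $A_K\ge\nu A$.

Put $z(s)=\Phi(s,0)y_0$, $\tilde y=(\nu A)^{-1}A_Ky$, $a=\|A_Ky\|+\|Az\|$ and $\mu=|\log\kappa|^{1/2}$. Then
\[
Ky=T\tilde y,\qquad\|\tilde y\|_\infty\le C\|\tilde y\|_2\le Ca,\qquad\|\tilde y-y\|=\|(\nu A)^{-1}T\tilde y\|\le C\kappa a .
\]
By Lemma \ref{energy} and the Cauchy--Schwarz inequality,
\begin{equation}\label{logint}
\int_\sigma^{t-\sigma}a\|\psi\|_\infty\,ds\le X\Big(\int_\sigma^{t-\sigma}\frac{ds}{s(t-s)}\Big)^{1/2}\le X\mu t^{-1/2}.
\end{equation}
So \eqref{dual} gives $\|y(t)-z(t)\|\le X\kappa\mu t^{-1/2}$. This bound also holds for $t<4\sigma$, since then $\kappa t^{-1/2}\ge1$. Agmon's inequality now gives
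\[
\|\tilde y-z\|_\infty\le C\big(\kappa^{-1/2}\|\tilde y-z\|+\kappa^{1/2}a\big)\le X\kappa^{1/2}\big(\mu s^{-1/2}+a\big).
\]
Take $t=\tau$. By \eqref{logint}, replacing $T\tilde y$ by $Tz$ in \eqref{dual} costs at most $X\kappa^{3/2}\mu\le X\kappa^{4/3}$. Finally, $|(Tz,\psi)|\le X\kappa s^{-1/2}(\tau-s)^{-1/2}$. This bounds $\Psi_T$, and shows that restoring the two end intervals costs at most $X\kappa\sigma^{1/2}$.
\end{proof}

\subsection{The effective strength of a network}

Let $K=\chi PI_H$. Define $J,\bar J:\HH\to\mathbb R^{2N}$ by letting $(Jy)_i$ and $(\bar Jy)_i$ be $H$ times the means of $y$ over $D_i$ and $Q_i$. Then $K=\pi r^2\chi H^{-2}J^*J$, $|Jy|\le2\pi\|y\|_\infty$ and $\|\bar J\|\le1$. Set
\[
S=\frac{H^2}{\pi r^2\chi}I+J(\nu A)^{-1}J^*,\qquad T=J^*S^{-1}J .
\]
Direct multiplication gives $K=T(\nu A)^{-1}A_K$, so \eqref{resolvent} holds. Let $\bar T$ be the average of the conjugates of $T$ by all translations of $\Omega$.

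\begin{lemma}\label{network}
\begin{enumerate}
\item[(a)] If $\gamma$ is less than a fixed positive constant, then
\[
|(Ty,z)|\le C\gamma\|y\|_\infty\|z\|_\infty,\qquad\|(\bar T-\gamma I)y\|\le C\gamma(\gamma+r)\|y\|_1 .
\]
\item[(b)] Let $0<g_0\le g_1<\infty$. Then $\|A_K^{-1}-(\nu A+\gamma I)^{-1}\|\to0$ as $r\to0$, uniformly over networks and parameters with $g_0\le\gamma\le g_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
The kernel $G$ of $(\nu A)^{-1}P$ is the periodic Stokeslet. It is smooth away from $0$. Near $0$ it differs by a smooth function from $(4\pi\nu)^{-1}(-\log|x|\,I+x\otimes x/|x|^2)$. The $(i,l)$ blocks of $H^{-2}J(\nu A)^{-1}J^*$ and $H^{-2}\bar J(\nu A)^{-1}\bar J^*$ are the means of $G(x-x')$ over $D_i\times D_l$ and $Q_i\times Q_l$.

For $i=l$ the two means differ by $(4\pi\nu)^{-1}\log(H/r)I+O(1)$. For $0<|x_i-x_l|\le4c_0H$, both equal $(4\pi\nu)^{-1}\log(1/H)I+O(1)$. For the other pairs they differ by $O(H/|x_i-x_l|)$, since $|\nabla G|\le C/|x|$. Also,
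\[
H^2\sum_l\frac H{H+|x_i-x_l|}\le CH\int_\Omega\frac{dx}{|x|}\le CH .
\]
The norm of a symmetric matrix is at most its largest absolute row sum. With \eqref{gain}, this gives
\begin{equation}\label{Sbar}
\|S-\bar S\|\le CH,\qquad\text{where }\ \bar S=\gamma^{-1}I+\bar J(\nu A)^{-1}\bar J^* .
\end{equation}

(a) By \eqref{Sbar}, $S^{-1}=\gamma I+O(\gamma^2)$, which gives the first bound. The operator $\bar T$ is diagonal in the basis $\phi_k=(2\pi|k|)^{-1}k^\perp \ee^{ik\cdot x}$, with entries $(T\phi_k,\phi_k)=(\gamma+O(\gamma^2))|J\phi_k|^2$. Since $1-r|k|\le|J\phi_k|\le1$, the second bound follows.

(b) The inequality $H^2\log(H/r)\le4\pi\nu/g_0$ forces $H\to0$ as $r\to0$. The embedding $H^2(\Omega)\subset C^{1/2}$ gives
\[
\|(J-\bar J)A^{-1}\|+\|(\bar J^*\bar J-I)A^{-1}\|\le CH^{1/2}.
\]
Since $\bar S\ge g_1^{-1}I$, \eqref{Sbar} gives $\|S^{-1}-\bar S^{-1}\|\to0$. Identity \eqref{resolvent} also holds for $K'=\gamma\bar J^*\bar J$, with $\bar J^*\bar S^{-1}\bar J$ in place of $T$. Hence $\|A_K^{-1}-A_{K'}^{-1}\|\to0$. The resolvent identity gives $\|A_{K'}^{-1}-(\nu A+\gamma I)^{-1}\|\le Cg_1H^{1/2}$.
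\end{proof}

\subsection{A spectral gap for second moments}

Let $\BB$ be the Banach space of $C^1$ maps $M$ from $V$ to the bounded symmetric operators on $\HH$, with norm $|M|_0+|M|_1$, where
\[
|M|_0=\sup_u\frac{\|M(u)\|}{\Theta(u)},\qquad|M|_1=\sup_u\frac{\|DM(u)\|}{(1+\|u\|_1)\Theta(u)} .
\]
We write $M\ge0$ if every $M(u)$ is nonnegative. Note that $\Theta I\in\BB$ and $\pm M\le|M|_0\Theta I$. Define
\[
(\LL^KM)(u_0)=\E\big[\Phi_K^*M(u(\tau))\Phi_K\big],\qquad(\LL_tM)(u_0)=\E\big[\Phi(t,0)^*M(u(t))\Phi(t,0)\big].
\]
The derivative of $u$ with respect to $u_0$ is $\Phi(\cdot,0)$, whose norm from $V$ to $\mathcal U$ is at most $X$. Suppose $F,F'$ depend on $u$ in a $C^1$ way, with $[F]\le aX$ and $[F']\le a'X$. By \eqref{mom} we may differentiate under the expectation, and
\begin{equation}\label{bilinear}
M\mapsto\E\big[F^*M(u(\tau))F'+F'^*M(u(\tau))F\big]\quad\text{has norm at most $Caa'$ on $\BB$.}
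\end{equation}
So $\LL^K$ and $\LL_t$ are bounded, and they preserve positivity. By the Markov property, $\LL_t$ is a semigroup.

Let $P_\lambda$ be the projection onto wave vectors $|k|\le\lambda$. Let $\mathcal C_\lambda=\{\|u\|_{5/4}\le\lambda\}$, a compact convex subset of $V$. The estimates above give
\begin{equation}\label{tails}
\|(I-P_\lambda)\Phi\|+\mathbf 1_{\{u(\tau)\notin\mathcal C_\lambda\}}\le X/\lambda .
\end{equation}

\begin{lemma}\label{compact}
For every $t>0$, the operator $\LL_t$ is compact on $\BB$.
\end{lemma}

\begin{proof}
Write $\LL=\LL_\tau$. By \eqref{mom} and \eqref{tails},
\begin{align}
|\LL M|_0&\le C\sup_{\mathcal C_\lambda}\|P_\lambda MP_\lambda\|+C\lambda^{-1}|M|_0,\label{c0}\\
|\LL M|_1&\le C|M|_0+C\sup_{\mathcal C_\lambda}\|DM\|+C\lambda^{-1}|M|_1 .\label{c1}
\end{align}
We claim also that, for all $\lambda,\vartheta>0$,
\begin{equation}\label{ibp}
\sup_{\mathcal C_\lambda}\|D\LL M\|\le\vartheta|M|_1+C_{\lambda,\vartheta}|M|_0 .
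\end{equation}
By compactness of $\mathcal C_\lambda$, it suffices to prove this near a given point $u_*$.

Let $(h_i)$ be an orthonormal basis of the vector-valued space $L^2(0,\tau)$, and put $\omega_i=\int h_i\cdot dW$. Let $\partial_i$ be the derivative with respect to $W$ in the direction $\int_0^\cdot h_i$. Duhamel's formula and Lemma \ref{energy} give $\|\partial_iu\|_{\mathcal U}\le X$. Define $\mathcal A_m:\mathbb R^m\to V$ by $\mathcal A_mc=\sum_{i\le m}c_i\partial_iu(\tau)$. Then $\mathcal A_m\mathcal A_m^*$ converges to the Malliavin matrix of $u(\tau)$. Under our assumption on $\mathcal Z$, this matrix is almost surely injective on $V$ \cite[Propositions 3.4 and 3.5]{MP}. (The amplitudes are normalized there and play no role in the proof; see also \cite[Section 4]{HM06}.)

At $u_0=u_*$, put $c=\mathcal A_m^*(\alpha+\mathcal A_m\mathcal A_m^*)^{-1}\Phi$ with $\alpha>0$. This is a random linear map from $V$ to $\mathbb R^m$, with all moments finite, and
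\[
\Phi-\mathcal A_mc=\alpha(\alpha+\mathcal A_m\mathcal A_m^*)^{-1}\Phi .
\]
The operator $\Phi$ is compact on $V$, by Lemma \ref{energy}. So the norm of the right side on $V$ tends to zero almost surely as $m\to\infty$ and then $\alpha\to0$. It is dominated by $X$, so it also tends to zero in $L^2$.

Given $\vartheta'>0$, fix $\alpha$ and $m$ so that this $L^2$ norm is below $\vartheta'$. By approximation in $L^4$, we may replace $c$ by a bounded smooth function of finitely many $\omega_i$, with bounded derivatives, and keep the bound. By continuity and uniform integrability, the bound persists, with the same $c$, for $u_0$ near $u_*$.

Let $F=\Phi^*M(u(\tau))\Phi$ and $\|\xi\|_1=1$. Then
\[
D_{u_0}F\,\xi-\sum_{i\le m}(c\xi)_i\,\partial_iF=\Phi^*\,DM(u(\tau))\big[(\Phi-\mathcal A_mc)\xi\big]\,\Phi+O\big(C_cX\Theta(u(\tau))|M|_0\big).
\]
Gaussian integration by parts gives $\E[(c\xi)_i\partial_iF]=\E[((c\xi)_i\omega_i-\partial_i(c\xi)_i)F]$. By \eqref{mom},
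\[
\|D\LL M(u_0)\|\le\Theta(u_0)\big(C\vartheta'|M|_1+C_c|M|_0\big),
\]
which proves \eqref{ibp}.

Now let $(M_n)$ be bounded in $\BB$. By the Arzel\`a--Ascoli theorem, along a subsequence $P_\lambda M_nP_\lambda$ converges uniformly on $\mathcal C_\lambda$ for every integer $\lambda$. By \eqref{c0}, $\LL M_n$ is Cauchy in $|\cdot|_0$. By \eqref{ibp}, $D\LL^2M_n$ is uniformly Cauchy on each $\mathcal C_\lambda$. By \eqref{c1}, $\LL^3M_n$ is Cauchy in $\BB$. Thus $\LL_{3\tau}$ is compact, and $\tau$ is arbitrary.
\end{proof}

The next lemma uses the standard triad formula. If $\xi$ and $y$ have vorticities $\ee^{ij\cdot x}$ and $\ee^{ik\cdot x}$, then
\begin{equation}\label{triad}
\operatorname{curl}L_\xi y=(j^\perp\cdot k)\big(|j|^{-2}-|k|^{-2}\big)\ee^{i(j+k)\cdot x}.
\end{equation}

\begin{lemma}\label{positive}
If $M\in\BB$, $M\ge0$, $M\ne0$ and $t>0$, then $((\LL_tM)(u)y,y)>0$ for all $u\in V$ and all $y\ne0$.
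\end{lemma}

\begin{proof}
Let $Z$ be the set of $(s,u,y)\in[0,\infty)\times V\times\HH$ with $((\LL_sM)(u)y,y)=0$. This quantity is jointly continuous, so $Z$ is closed. Wiener measure has full support. The Markov property therefore gives the following invariance: if $(s,u,y)\in Z$ and a continuous path $W$ drives $(u,y)$ to $(u',y')$ in time $\sigma\le s$, then $(s-\sigma,u',y')\in Z$.

\emph{Step 1: for $s>0$, membership in $Z$ does not depend on $u$.} Let $\mathcal E$ be the set of trigonometric polynomials $\xi\in\HH$ such that $(s,u,y)\in Z$ and $s>0$ imply $(s,u+c\xi,y)\in Z$ for all $c\in\mathbb R$. It is a vector space.

Take $\xi\in\mathcal E$, a combination $\xi'$ of forced modes, and $(s,u,y)\in Z$ with $s>0$ and $u$ smooth. Start the NSE from $u+\sigma^{-1/2}\xi$, with force $\xi'/\sigma$. Write the solution at time $\sigma s'$ as $\tilde u(s')+\sigma^{-1/2}\xi$. Then
\[
\tilde u'=\xi'-B(\xi,\xi)-\sigma^{1/2}(\nu A\xi+L_\xi\tilde u)-\sigma(\nu A\tilde u+B(\tilde u,\tilde u)).
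\]
The $H^3$ energy estimate gives $\|\tilde u\|_3'\le C(1+\sigma^{1/2}\|\tilde u\|_3+\sigma\|\tilde u\|_3^2)$. So $\tilde u$ stays bounded in $H^3$ on $[0,1]$ as $\sigma\to0$, and $\tilde u(1)\to u+\xi'-B(\xi,\xi)$ in $V$. Along this solution the time integral over $[0,\sigma]$ of the maximal velocity gradient is $O(\sigma^{1/2})$. Hence $\Phi(\sigma,0)y$ tends weakly to $y$ and has norm at most $(1+o(1))\|y\|$, so it tends strongly to $y$.

Now add $\sigma^{-1/2}\xi$, evolve, subtract $\sigma^{-1/2}\xi$, and let $\sigma\to0$. This shows that $(s,u+\xi'-B(\xi,\xi),y)\in Z$. The conclusion extends to all $u\in V$, by first evolving without force for a short time and using that $Z$ is closed.

Taking $\xi=0$ shows that $\mathcal E$ contains the forced modes. If $\xi_1,\xi_2\in\mathcal E$ are real plane waves and $\xi=c\xi_1+\xi_2$, then $B(\xi,\xi)=cL_{\xi_1}\xi_2$. Hence $L_{\xi_1}\xi_2\in\mathcal E$. Starting from $\pm\mathcal Z$, the additions $(j,k)\mapsto j+k$ with nonzero coefficient in \eqref{triad} reach every nonzero lattice vector \cite[Proposition 4.4]{HM06}. So $\mathcal E$ is dense in $V$, and Step 1 follows.

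\emph{Step 2: the null spaces are trivial.} For $s\ge0$, let $Y_s$ be the complexification of the subspace $\{y:(s,u,y)\in Z\text{ for all }u\}$. By Step 1 it suffices to show $Y_t=\{0\}$. The unforced solution $u=0$ gives $\ee^{-\nu\sigma A}Y_s\subset Y_{s-\sigma}$ for $\sigma<s$, and by closedness for $\sigma=s$.

Let $s>0$ and let $y\in Y_s$ be smooth. Along the unforced solution starting at a trigonometric polynomial $\xi$, the vector $\sigma^{-1}(\ee^{-\nu\sigma A}y-\Phi(\sigma,0)y)$ lies in $Y_{s-\sigma}$ and tends to $L_\xi y$. Thus $L_\xi y\in Y_s$. By linearity this holds for complex $\xi$.

Suppose $0\ne y\in Y_t$. Since $M\ne0$, there is $y'\ne0$ orthogonal to $Y_0$. Take Fourier modes $\xi_1,\dots,\xi_m$ whose wave vectors $j_1,\dots,j_m$ span the plane. For $0<s_1<\dots<s_m<t$,
\[
\big(\ee^{-\nu(t-s_m)A}L_{\xi_m}\cdots \ee^{-\nu(s_2-s_1)A}L_{\xi_1}\ee^{-\nu s_1A}y,\ y'\big)=0 .
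\]
Expand $y=\sum y_k$ in Fourier modes and cancel a factor independent of $k$. This gives
\[
\sum_k\big(L_{\xi_m}\cdots L_{\xi_1}y_k,y'\big)\,\ee^{-\nu t|k+j_1+\dots+j_m|^2}\,\ee^{k\cdot z}=0,\qquad z=2\nu\sum_is_ij_i .
\]
The sum is an entire function of $z$ that vanishes on a real open set. It therefore vanishes for imaginary $z$, where it is a Fourier series. Hence
\begin{equation}\label{chain}
\big(L_{\xi_m}\cdots L_{\xi_1}y_k,y'\big)=0\quad\text{for every }k .
\end{equation}

Choose $k_0,k_3$ with $y_{k_0}\ne0$ and $y'_{k_3}\ne0$. Choose lattice vectors $k_1,k_2$ so that the steps $j_i=k_i-k_{i-1}$ satisfy
\[
j_1^\perp\cdot j_2\ne0,\qquad k_i^\perp\cdot k_{i-1}\ne0,\qquad|j_i|^2\ne|k_{i-1}|^2\qquad(i=1,2,3).
\]
This is possible, because each condition excludes the zeros of a nonzero polynomial in $(k_1,k_2)$. By \eqref{triad}, the left side of \eqref{chain} is then nonzero for $k=k_0$, a contradiction.
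\end{proof}

\begin{lemma}\label{gap}
There are $\Lambda\in\mathbb R$, $\beta\in(0,1)$, $M_*\in\BB$ and a functional $\Sigma\in\BB^*$ such that $\NN:=\ee^{-2\Lambda\tau}\LL_\tau$ satisfies
\[
\NN M_*=M_*,\qquad\|\NN^nM-\Sigma(M)M_*\|_\BB\le C\beta^n\|M\|_\BB .
\]
Moreover, $\Sigma(I)>0$, and $(M_*(u)y,y)>0$ for all $u$ and all $y\ne0$.
\end{lemma}

\begin{proof}
By submultiplicativity, $2\Lambda=\lim_{t\to\infty}t^{-1}\log\|\LL_t\|$ exists, and $\LL_t$ has spectral radius $\ee^{2\Lambda t}$. We first show $\Lambda>-\infty$. Any operator $F$ close enough to $\ee^{-\nu A}$ preserves the cone $\|(I-P_1)y\|\le\|P_1y\|$ and satisfies $\|P_1Fy\|\ge \ee^{-2\nu}\|P_1y\|$ on it. At $(u_0,W)=(0,0)$ we have $\Phi(1,0)=\ee^{-\nu A}$, a strict contraction of $V$. So there are $a,a'>0$ such that $\|u_0\|_1\le a$ and $\sup_{[0,1]}|W|\le a'$ imply that $\|u(1)\|_1\le a$ and that $\Phi(1,0)$ is such an $F$. The condition on $W$ has probability $p>0$. Iterating gives $\|(\LL_nI)(0)\|\ge p^n\ee^{-4\nu n}$.

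Fix $t>0$ and put $\varrho=\ee^{2\Lambda t}>0$. The compact operator $\LL_t$ preserves the closed cone $\{M\ge0\}$, which spans $\BB$. By the Krein--Rutman theorem \cite[Theorem 19.2]{De}, $\varrho$ is an eigenvalue. Let $m$ be its order as a pole of the resolvent, and put
\[
\Pi=\lim_{z\downarrow\varrho}(z-\varrho)^m(z-\LL_t)^{-1}\ne0 .
\]
Then $\Pi$ preserves positivity and $\Pi\LL_t=\LL_t\Pi=\varrho\Pi$. If $m>1$, then $\Pi^2=0$. Put $M_*=\Pi(\Theta I)$. It is nonzero, since $\pm\Pi M\le|M|_0M_*$ for all $M$. We claim that
\begin{equation}\label{dominate}
M\ge0,\ M\ne0\quad\Longrightarrow\quad\Pi M\ge cM_*\ \text{ for some }c>0 .
\end{equation}

By Lemma \ref{positive}, after replacing $M$ by $\LL_tM$ we may assume every $M(u)$ is injective. For each $\lambda$ there is $c_\lambda$ with $P_\lambda\le c_\lambda M(u)+\lambda^{-1}I$ on $\mathcal C_\lambda$. Otherwise, a limit $u$ of base points and a weak limit $y$ of unit vectors would satisfy $M(u)y=0$ and $P_\lambda y\ne0$. Hence, for all $u$,
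\[
\Theta(u)I\le c_\lambda'M(u)+\Theta(u)\big(\lambda^{-1}I+(I-P_\lambda)+\mathbf 1_{\{u\notin\mathcal C_\lambda\}}I\big).
\]
By \eqref{mom} and \eqref{tails}, $\LL_t(\Theta I)\le c'_\lambda\LL_tM+C\lambda^{-1}\Theta I$. Applying $\Pi$, with $\lambda$ large, proves \eqref{dominate}.

Taking $M=M_*$ in \eqref{dominate} shows $\Pi^2\ne0$. So $m=1$, and $\Pi$ is the spectral projection. For $M$ in its range, take the largest $c\in\mathbb R$ with $M-cM_*\ge0$. Then \eqref{dominate} forces $M=cM_*$. Thus $\ee^{2\Lambda t}$ is an algebraically simple eigenvalue of $\LL_t$ for every $t>0$, and $\Pi M=\Sigma(M)M_*$. The two positivity claims follow from \eqref{dominate} and Lemma \ref{positive}.

Take $M_*$ and $\Sigma$ for $t=\tau$. The operators $\LL_t$ commute, and $t\mapsto((\LL_tM)(u)y,y)$ is continuous. Hence $\LL_tM_*=\ee^{2\Lambda t}M_*$ for all $t$. Suppose $\LL_\tau$ had another eigenvalue of modulus $\ee^{2\Lambda\tau}$. Its finite-dimensional eigenspace would contain a common eigenvector $M$, with $\LL_tM=\ee^{(2\Lambda+i\omega)t}M$ and $\omega\ne0$. This contradicts simplicity at $t=2\pi/|\omega|$. Compactness now gives the gap.
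\end{proof}

\subsection{Accumulation}

Return to the random initial pair, and define $\ell\in\BB^*$ by $\ell(M)=\E(M(u_0)e_0,e_0)$. Rescale $M_*$ and $\Sigma$ so that $\ell(M_*)=1$. By the Markov property,
\[
\rms{\varepsilon(t_n)}^2=\ell(\LL^{K_0}\cdots\LL^{K_{n-1}}I),\qquad\rms{e(t_n)}^2=\ee^{2\Lambda t_n}\ell(\NN^nI).
\]
By Lemmas \ref{positive} and \ref{gap}, the numbers $\ell(\NN^nI)$ are positive and tend to $\Sigma(I)>0$. This also holds for a deterministic initial pair, so $\Lambda$ does not depend on $\eta$. The last assertion of Theorem \ref{main} follows.

For a window with operator $K$ and gain $\gamma$, define $\Delta$ by
\[
\ee^{2(\gamma-\Lambda)\tau}\LL^K=\NN+\Delta .
\]
Without data, $\Delta=0$. In the rest of this section, $C$ is independent of the numbers $\vartheta$ and $g_1$.

\begin{lemma}\label{window}
Let $0<\vartheta<1$ and $g_1>0$. There is $r_0>0$ such that, if $r\le r_0$ and $\gamma\le g_1$, then
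\[
\|\Delta\|\le\min\{\vartheta,C\gamma\},\qquad|\ell(\NN^i\Delta\NN^mI)|\le\vartheta\gamma\quad\text{for all }i,m\ge0 .
\]
\end{lemma}

\begin{proof}
First let $\gamma$ be small. Put
\[
\mathcal D_TM=\E\big[\Psi_T^*M(u(\tau))\Phi+\Phi^*M(u(\tau))\Psi_T\big].
\]
Lemmas \ref{compare}(b) and \ref{network}(a), with \eqref{bilinear}, give $\|\mathcal D_T\|\le C\gamma$ and $\LL^K=\LL_\tau-\mathcal D_T+O(\gamma^{4/3})$. Since $\mathcal D_I=2\tau\LL_\tau$,
\[
\Delta=-\ee^{-2\Lambda\tau}\mathcal D_{T-\gamma I}+O(\gamma^{4/3}),\qquad\|\Delta\|\le C\gamma .
\]
With $n=i+m+1$, the Markov property gives
\[
\ell(\LL_\tau^i\,\mathcal D_T\,\LL_\tau^mI)=2\,\E\int_{t_i}^{t_{i+1}}\big(\Phi(t_n,s)Te(s),e(t_n)\big)\,ds .
\]
The law of the process $(u,e)$ is translation invariant, and translating $u$ conjugates $\Phi$ by that translation. So this number is unchanged when $T$ is conjugated by a translation, and \emph{we may replace $T$ by $\bar T$ in it}. Lemmas \ref{energy} and \ref{network}(a) give $[\Psi_{\bar T-\gamma I}]\le X\gamma(\gamma+r)$. The powers of $\NN$ are bounded, so
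\[
|\ell(\NN^i\Delta\NN^mI)|\le C\gamma(\gamma^{1/3}+r).
\]
This proves the lemma for $\gamma\le g_0$, where $g_0>0$ depends on $\vartheta$.

For $g_0\le\gamma\le g_1$, use Lemmas \ref{network}(b) and \ref{compare}(a) with $K'=\gamma I$. Since $\Phi_{K'}=\ee^{-\gamma\tau}\Phi$, \eqref{bilinear} shows that $\|\Delta\|\to0$ uniformly as $r\to0$. Both claims follow, because $\gamma\ge g_0$.
\end{proof}

\begin{proof}[Proof of \eqref{upper} and \eqref{lower}]
We will choose $\vartheta$ small, then $g_1\ge\gamma_*$ large, and then $r_0$. Suppose first that all $\gamma_j\le g_1$.

Let $p\in\BB^*$ satisfy $p(M_*)=1$ and $\|p\|\le C$. Write
\[
p(\NN+\Delta_0)\cdots(\NN+\Delta_{j-1})=a_jp_j,\qquad p_j(M_*)=1 .
\]
We claim that $a_j>0$ and
\begin{equation}\label{track}
\|p_j-p\NN^j\|\le C\vartheta\qquad\text{for all }j .
\end{equation}
Suppose $\|p_i-p\NN^i\|\le1$ for $i\le j$. Then $a_{i+1}/a_i=1+p_i(\Delta_iM_*)=1+O(\vartheta)$ for these $i$. Hence $p_{i+1}=p_i\NN+z_i$, with $\|z_i\|\le C\vartheta$ and $z_i(M_*)=0$. By Lemma \ref{gap}, $\|z_i\NN^m\|\le C\vartheta\beta^m$. Summing over $i$ gives \eqref{track} at $j+1$. For small $\vartheta$ the induction closes.

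Take $p=\ell$, fix $n$, and put $F_j=a_jp_j(\NN^{n-j}I)$. Up to normalization, $F_j$ is the squared error at $t_n$ when only the first $j$ windows are assimilated. In particular,
\[
\frac{F_n}{F_0}=\exp\Big(2\tau\sum_{j<n}\gamma_j\Big)\frac{\rms{\varepsilon(t_n)}^2}{\rms{e(t_n)}^2}.
\]
By \eqref{track}, $F_j=a_j(\ell(\NN^nI)+O(\vartheta))\ge a_j/C$. By \eqref{track} and Lemma \ref{window},
\[
|F_{j+1}-F_j|=a_j\big|p_j(\Delta_j\NN^{n-j-1}I)\big|\le Ca_j\vartheta\min\{1,\gamma_j\}.
\]
So $|\log(F_{j+1}/F_j)|\le C\vartheta\gamma_j$. Choose $C\vartheta\le2\theta\tau$ and sum over $j$. This proves \eqref{lower}, and it proves \eqref{upper} when all $\gamma_j\le g_1$.

We also need an operator bound. For general $p$ as above, $p_j=\ell\NN^j+O(\vartheta+\beta^j)$. Letting $m\to\infty$ in Lemma \ref{window} gives $|\ell(\NN^j\Delta_jM_*)|\le C\vartheta\gamma_j$. Therefore $|p_j(\Delta_jM_*)|\le C\vartheta(\gamma_j+\beta^j)$, and $a_n\le C\exp(C\vartheta\sum_{j<n}\gamma_j)$. Every unit functional $q$ is a bounded linear combination of two such functionals $p$, namely $\ell$ and $\ell+q-q(M_*)\ell$. Hence, for small $\vartheta$ and any run of windows with $\gamma_j\le g_1$,
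\begin{equation}\label{opbound}
\|\LL^{K_i}\cdots\LL^{K_{n-1}}\|\le C\exp\Big(2\tau\sum_{j=i}^{n-1}\big(\Lambda-(1-\theta)\gamma_j\big)\Big).
\end{equation}

Finally, consider a window with $\gamma_j>g_1$. Lowering $\chi_j$ until the gain equals $g_1$ decreases $A_{K_j}$. So Lemma \ref{network}(b) gives $A_{K_j}\ge\frac12g_1I$ when $r_0$ is small. By Lemma \ref{energy} and \eqref{bilinear}, $\|\LL^{K_j}\|\le C\ee^{-g_1\tau/2}$. If there are $m\ge1$ such windows before $t_n$, apply \eqref{opbound} to the $m+1$ runs that they separate. This gives
\[
\frac{\rms{\varepsilon(t_n)}^2}{\rms{e(t_n)}^2}\le\big(C\ee^{-g_1\tau/2}\big)^m\exp\Big(-2(1-\theta)\tau\sum_{j<n,\ \gamma_j\le g_1}\gamma_j\Big).
\]
Choosing $g_1$ so that $C\ee^{-g_1\tau/2}\le \ee^{-2\tau\gamma_*}$ proves \eqref{upper}.
\end{proof}

\section{Proof of Theorem 2.2}\label{s4}

\begin{proof}
The nonlinear error $y=u-v$ solves $y'+A_{K_j}y+L_uy=B(y,y)$. Put $Y(t)=\exp\int_0^tb_0$. Since $(B(y,y),y)=0$,
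\[
\|y(t)\|^2+\nu\int_0^t\|y\|_1^2\le\delta^2Y(t)^2 .
\]
The difference $y-\delta\varepsilon$ solves the linear nudged equation with zero initial value and source $B(y,y)$. Since $\|B(y,y)\|_{-1}\le C\|y\|\|y\|_1$, the energy estimate gives $\|y(t)-\delta\varepsilon(t)\|\le C\delta^2Y(t)^3$. By Young's inequality and \eqref{expmom}, $\E Y(t)^6\le C\ee^{Ct}$. Thus, for every schedule,
\begin{equation}\label{lin}
\rms{y(t)-\delta\varepsilon(t)}\le C\delta^2\ee^{Ct}.
\end{equation}

(i) Periodicity and Theorem \ref{main} give
\[
C^{-1}\ee^{(\Lambda-(1+\theta)\bar\gamma)t_n}\le\rms{\varepsilon(t_n)}\le C\ee^{(\Lambda-(1-\theta)\bar\gamma)t_n}.
\]
So $\rms{\varepsilon(t_n)}\le R/2$ up to the claimed lower bound, and $\rms{\varepsilon(t_n)}\ge2R$ at some $t_n$ below the claimed upper bound. These times are $O(\log R)$. If $\delta\le R^{-C}$ with $C$ large, the right side of \eqref{lin} is at most $\delta$ at all of them. This proves (i).

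(ii) By \eqref{opbound}, the sums
\[
M_n=\Theta I+\sum_{j>n}\LL^{K_n}\cdots\LL^{K_{j-1}}(\Theta I)
\]
are uniformly bounded in $\BB$. They satisfy $M_n=\Theta I+\LL^{K_n}M_{n+1}\ge\Theta I$. Write $u_n=u(t_n)$, $y_n=y(t_n)$ and $F_n=(M_n(u_n)y_n,y_n)$. On one window the pathwise estimates above read
\[
\|y_{n+1}\|\le X\|y_n\|,\qquad\|y_{n+1}-\Phi_{K_n}(t_{n+1},t_n)y_n\|\le X\|y_n\|^2 .
\]
Let $\E_n$ be the conditional expectation given the history up to $t_n$. By \eqref{mom},
\[
\E_nF_{n+1}\le F_n-\Theta(u_n)\|y_n\|^2\big(1-C\|y_n\|\big).
\]
Let $n_*$ be the first $n$ with $\|y_n\|>1/(2C)$. Stopping at $n_*$ gives
\begin{equation}\label{stopped}
\E F_{n\wedge n_*}+\tfrac12\,\E\sum_{j<n\wedge n_*}\|y_j\|^2\le\E F_0\le C\delta^2 .
\end{equation}
Hence $n_*=\infty$ with probability at least $1-C\delta^2$, and $y_n\to0$ almost surely on that event.

It remains to bound the error after $n_*$. It\^o's formula and $2\chi(I_H(u-v),v)\le\frac\chi2\|u\|^2$ give
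\[
\E_j\big(\|u(t)\|^2+\|v(t)\|^2\big)\le C\big(1+\|u_j\|^2+\|y_j\|^2\big)\qquad(t\ge t_j).
\]
On $\{n_*=j\}$ the right side is at most $CF_j$. On $\{n_*>n\}$ we have $\|y_n\|^2\le F_n$. So \eqref{stopped} gives $\E\|y_n\|^2\le C\delta^2$ for all $n$.
\end{proof}

\section{The spatially discrete case in 3D}\label{s5}

Let $\Omega=(\mathbb R/2\pi\mathbb Z)^3$ and fix any integer $m\ge1$. Now $\HH$ is the space of divergence-free fields with wave vectors in $\mathcal K=\{k\in\mathbb Z^3:0<|k|_\infty\le m\}$, and the equations are projected onto it. The force is centered Gaussian, white in time and homogeneous, with covariance positive definite on the modes $|k|_\infty=1$. The initial pair is as in Section \ref{s2}.

In each window we observe the velocity at $N\ge0$ arbitrary points. With the mesh width $h=2\pi/(2m+1)$, the nudging term and its gain are
\[
(Ky,z)=\chi h^3\sum_{i=1}^Ny(x_i)\cdot z(x_i),\qquad\gamma=\frac{\chi N}{(2m+1)^3}.
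\]
For sensors at grid points, $\gamma$ is $\chi$ times the fraction of the grid that is observed.

\begin{theorem}\label{threeD}
In this setting, for every $\nu,\tau>0$ and $0<\theta<1$ there is $g_0>0$ such that, for every schedule with all $\gamma_j\le g_0$ and every $n$,
\[
\exp\Big(-(1+\theta)\tau\sum_{j<n}\gamma_j\Big)\le\frac{\rms{\varepsilon(t_n)}}{\rms{e(t_n)}}\le\exp\Big(-(1-\theta)\tau\sum_{j<n}\gamma_j\Big).
\]
The number $g_0$ may depend on $m$, the force and the initial law, but not on $n$.
\end{theorem}

\begin{proof}
All norms on $\HH$ are equivalent. Take $V=\HH$ with the $L^2$ norm, and $\Theta(u)=\exp(\eta\|u\|^2)$. The energy identity replaces the enstrophy identity in the proof of \eqref{expmom}, and \eqref{mom} follows. We have $\|L_u\|\le C\|u\|$ and $\|K\|\le C\gamma$. Duhamel's formula gives
\[
[\Psi_K]\le X\gamma,\qquad[\Phi_K-\Phi+\Psi_K]\le X\gamma^2 .
\]
The average of $K$ over translations is exactly $\gamma I$. These facts replace Lemmas \ref{compare}(b) and \ref{network}(a), with $T=K$.

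The remaining arguments for small $\gamma$ use the dimension in three places: the density of $\mathcal E$, the contradiction to \eqref{chain}, and the injectivity of the Malliavin matrix. We check these; compare \cite{Ro}.

Let $\xi=b\,\ee^{ij\cdot x}$ and $y=a\,\ee^{ik\cdot x}$, with $l=j+k\in\mathcal K$. The amplitude of $L_\xi y$ is the projection of $i[(b\cdot k)a+(a\cdot j)b]$ onto the plane orthogonal to $l$. Call the step $k\to l$ \emph{good} if $|j|_\infty=1$, $j\times k\ne0$ and $|j|\ne|k|$. For a good step, let $\mathbf n$ be a unit normal to $j$ and $k$. For $b=\mathbf n\times j$, the map sends $\mathbf n$ to a nonzero multiple of $\mathbf n$. By the planar formula \eqref{triad}, it sends $\mathbf n\times k$ to a nonzero multiple of $\mathbf n\times l$. It is thus an isomorphism between the amplitudes at $k$ and at $l$. For $b=\mathbf n$, the image of $a$ is $i(a\cdot j)\mathbf n$. If $a\cdot j\ne0$, the two images of $a$ therefore span the amplitudes at $l$.

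Let $\mathcal K'$ consist of the vectors in $\mathcal K$ with at least two nonzero entries. Every unit step from $\mathcal K'$ into $\mathcal K$ is good. These steps connect $\mathcal K'$ and reach every point on an axis. From $(k_1,0,0)$, the steps $j=(0,1,\pm1)$ are good and end in $\mathcal K'$, and likewise for the other axes. So good steps join any two vectors of $\mathcal K$. Also, $k$ and the good steps from $k$ span $\mathbb R^3$.

It follows that repeated application of $L_\xi$, with $\xi$ a forced mode, generates $\HH$ from the forced modes. This gives $\mathcal E=\HH$. The double bracket of the drift with constant fields $\xi,\xi'$ is $\pm L_\xi\xi'$. So the parabolic H\"ormander condition holds, and the Malliavin matrix is almost surely invertible \cite{Ha}.

Finally, let $y_k=a\,\ee^{ik\cdot x}\ne0$ and $y'_l\ne0$. Since $a\cdot k=0$, some good step from $k$ has $a\cdot j\ne0$. Continue with good steps through every vector of $\mathcal K$, ending at $l$. The steps span $\mathbb R^3$, so \eqref{chain} applies. The resulting images of $y_k$ span the amplitudes at $l$, which contradicts \eqref{chain}.

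Lemmas \ref{compact}--\ref{gap} therefore hold, as does Lemma \ref{window} for small $\gamma$. The estimate of $F_{j+1}/F_j$ in Section 3.4 completes the proof.
\end{proof}

\section{Conclusions}\label{s6}

For homogeneous random 2D flow and small sensors, the one-step decrease of \cite{JLRY} has a continuum counterpart in mean square, and it accumulates. Formula \eqref{gain} shows two regimes. For moderate $\chi$, the gain is $\chi$ times the fraction of the area observed. Once $\chi$ is well above $4\nu/(r^2\log(H/r))$, the gain saturates at $4\pi\nu/(H^2\log(H/r))$, and a larger parameter adds little.

Suppose $\Lambda>0$ and one network of small sensors is used at all times. Up to the factors $1\pm\theta$ in Theorem \ref{horizon}, the mean-square horizon becomes infinite when
\[
\frac{H^2}{\pi r^2\chi}+\frac{H^2\log(H/r)}{4\pi\nu}<\frac1\Lambda .
\]
No choice of $\chi$ suffices unless $H$ reaches, up to the logarithm, the length $\sqrt{\nu/\Lambda}$ at which viscosity balances error growth. This makes precise, in our setting, the heuristic in \cite{JLRY} that the network must resolve the dissipation range.

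The results do not give an explicit $r_0$ or a pathwise comparison of the two errors. It would be interesting to know whether a single small sensor lowers the almost sure Lyapunov exponent by the same amount. No-slip domains, where translation symmetry is lost, and noisy observations are also not covered.

\end{document}
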